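\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{parskip}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calV}{\mathcal{V}}

\newtheorem{assumptions}{Assumptions}[section]
\newtheorem{assumption}[assumptions]{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{\large\textsc{Strong Gaussian Approximation and Confidence Bands for Jump Rate Estimators in Recurrent Piecewise-Deterministic Markov Processes}}
\author{Claude}
\date{Autonomous unpublished manuscript}
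\maketitle

{\small
\textbf{Abstract}\\
Kernel estimators of the jump rate of a one-dimensional piecewise-deterministic Markov process are known to be consistent and asymptotically normal at a fixed point, under ergodicity, mixing and smoothness conditions on the embedded chain. We approximate the whole error process by a Gaussian field, uniformly in the location and in the bandwidth. The only stability assumption is recurrence: the transition kernel is arbitrary and the return times may have any tail. The key fact is that the pre-jump locations falling in a compact interval are an independent sample read in a slightly different order. We deduce exact almost sure rates, both pointwise and uniform, a Gumbel limit for the maximal deviation, and simultaneous confidence bands whose coverage error is polynomially small in the effective sample size.

\textbf{Keywords}\\
Piecewise-deterministic Markov process; Jump rate; Strong approximation; Confidence band; Law of the iterated logarithm; Null recurrence
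}

\section{Introduction}

\subsection{Piecewise-deterministic Markov processes}

A piecewise-deterministic Markov process (PDMP) \cite{D84} on $\R_+$ is specified by a flow $\Phi$, a jump rate $\lambda$ and a transition kernel $Q$. From the post-jump location $Z_{i-1}$, the process follows $t\mapsto\Phi(t|Z_{i-1})$ and jumps at rate $\lambda$ evaluated at its current position. If the jump occurs at $Z_i^-$, the next post-jump location $Z_i$ has law $Q(\cdot|Z_i^-)$.

We consider increasing flows, and set $\Delta(x)=\partial_t\Phi(0|x)$ and $a=\lambda/\Delta$. Let $R(\cdot|z)$ be the law of $Z_i^-$ given $Z_{i-1}=z$. Where $\Delta>0$, its hazard function is $a$:
\begin{equation}\label{eq:hazard}
\P(Z_i^->y'\,|\,Z_{i-1}=z,\ Z_i^->y)=\exp\Big(-\int_y^{y'}a(w)\,\ud w\Big),\qquad z\le y\le y'.
\end{equation}
We call $[Z_{i-1},Z_i^-)$ the $i$-th \emph{piece} of the path. A piece \emph{passes through} $y$ if it contains $y$, and
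$$L_n(y)=\sum_{i=1}^n\I_{\{Z_{i-1}\le y<Z_i^-\}}$$
counts the passages through $y$. The standard example is the TCP model, in which $\Phi(t|x)=x+t$, $\lambda(x)=x$ and $Q(\cdot|x)=\delta_{\kappa x}$ with $0<\kappa<1$.

\subsection{Goal: simultaneous inference on the jump rate}

The flow is known and the first $n$ jumps of one path are observed. Many questions about $\lambda$ concern the whole curve. Does a cell division rate increase with size? Is a parametric form compatible with the data? A limit theorem at one point cannot answer them. One needs the joint behavior of the estimation errors over an interval, and in particular the law of their maximum. Our goal is to obtain it under conditions that do not involve the transition densities of the embedded chain.

\subsection{A commented state of the art}

\paragraph{Fujii (2013)} In \cite{F13}, a kernel count of jumps is divided by the local time. The estimator is shown to be uniformly consistent in probability for ergodic processes with downward jumps.

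\paragraph{Aza\"is and Muller-Gueudin (2016)} The estimator of \cite{AM16} smooths in both space and time and works in any dimension. It is asymptotically normal at a fixed point under ergodicity and Lipschitz mixing.

\paragraph{Krell (2016), Krell and Schmisser (2021)} The papers \cite{K16,KS21} give risk bounds for quotient estimators, under conditions on the local characteristics that imply ergodicity. The adaptive estimator of \cite{KS21} is minimax in $L^2$ up to a logarithmic factor.

\paragraph{Aza\"is and Denis (2025)} The closest work is \cite{AD25}. It puts the one-dimensional approaches in a common form and proves the pointwise limit theorems recalled in Theorem~\ref{th:AD} below.

\paragraph{Uniform results in other models} For independent data, the Gumbel limit of the maximal deviation of a kernel density estimator is due to Bickel and Rosenblatt \cite{BR73}, and the exact almost sure rates to Hall \cite{H81} and Stute \cite{S82}. Bands for hazard rates are built in \cite{Y83}, and polynomial coverage errors are obtained through anti-concentration in \cite{CCK14}. For invariant densities of Markov chains, bands are available under a drift condition \cite{ST16} or when regeneration times have exponential moments \cite{CC25}. For null recurrent chains with regularly varying return times, uniform rates are given in \cite{WC14}.

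To our knowledge, neither an exact almost sure rate nor the law of the maximal deviation has been published for a jump rate estimator of a PDMP, even in the TCP model.

\subsection{Kernel estimators of the jump rate}

Let $K_h=K(\cdot/h)/h$ and $\tau^2=\int K^2$. We study three estimators:
\begin{align*}
\widehat\lambda_n^{\diamondsuit}(x,h)&=\sum_{i=1}^n\frac{\Delta(x)\,K_h(Z_i^--x)}{L_n(x)},\\
\widehat\lambda_n^{\clubsuit}(x,h)&=\sum_{i=1}^n\frac{g'(x)\Delta(x)\,K_h(Z_i-g(x))}{L_n(x)}\qquad\text{when }Q(\cdot|x)=\delta_{g(x)},\\
\widehat\lambda_n^{\heartsuit}(x,h)&=\sum_{i=1}^n\frac{\Delta(x)\,K_h(Z_i^--x)}{1+L_n(Z_i^-)}.
\end{align*}
The first two are those of \cite{AD25}, up to a shift of the summation index in $\clubsuit$ that changes only two terms. The third is Ramlau-Hansen's smoothed Nelson--Aalen estimator \cite{RH83}, with space in the role of time. For each of them, the squared standard error $\widehat s_n(x,h)^2$ is the sum of the squares of the $n$ summands. Ratios with a zero denominator are set to zero.

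\subsection{Contribution}

Our starting point is the following result, in which $\mu$ and $\mu^-$ are the invariant densities of $Z_i$ and $Z_i^-$.

\begin{theorem}[{\cite[Theorems 2.1 and 2.2]{AD25}}]\label{th:AD}
Suppose that the embedded chain is ergodic, that its transition densities are bounded and Lipschitz, and that jumps are downward and either deterministic ($\clubsuit$) or absolutely continuous ($\diamondsuit$). Fix $x$ with $\mu^-(x)>0$ and $\P_\mu(Z_0\le x<Z_1^-)>0$, and let $h_n\propto n^{-\gamma}$ with $0<\gamma<1$. Then the estimator converges almost surely to $\lambda(x)$. If moreover $\gamma>1/3$, and a Lipschitz mixing condition and a further regularity condition hold, then
$$\sqrt{nh_n}\,\big[\widehat\lambda_n^{\diamondsuit}(x,h_n)-\lambda(x)\big]\overset{\rm d}{\longrightarrow}\mathcal N\big(0,\tau^2\lambda(x)^2/\mu^-(x)\big).$$
The same holds for $\clubsuit$, with the variance multiplied by $g'(x)$.
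\end{theorem}

We replace this pointwise statement by a Gaussian approximation of the entire studentized error, uniform in $x$ and $h$. It holds almost surely (Theorem~\ref{th:strong}) and, with a bound on the failure probability, for each $n$ (Theorem~\ref{th:fixed}). Consistency is sharpened to exact almost sure rates (Theorem~\ref{th:as}). Asymptotic normality is extended to the law of the maximal deviation (Theorem~\ref{th:law}), which yields confidence bands (Corollary~\ref{cor:band}). Ergodicity and mixing are replaced by recurrence, and no regularity is asked of $Q$.

Two earlier ideas are used in the proofs. Our rearrangement of the data into an independent sample (Theorem~\ref{th:iid}) is a variant of the soft local time method of Popov and Teixeira \cite{PT15}. That method was applied in \cite{BGP18} to chains with H\"older transition densities close to the invariant one. Making a random clock independent of a Gaussian approximation, by treating long and short excursions separately, goes back to Cs\'aki, Cs\"org\H{o}, F\"oldes and R\'ev\'esz \cite{CCFR92}. The version proved here needs no condition on the excursion lengths.

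Section~\ref{s:main} states the assumptions and results and outlines the proof. Section~\ref{s:tcp} gives examples and Section~\ref{s:conclusion} concludes. Complete proofs are in Appendix~\ref{app}.

\section{Strong approximation and limit laws}\label{s:main}

\subsection{Model assumptions}

Fix $J=[u,v]\subset(0,\infty)$ and a compact interval $I\subset(u,v)$ of length $|I|>0$. Fix also $0<h_0\le1/4$ with $I+[-2h_0,2h_0]\subset(u,v)$. The law of $Z_0$ is arbitrary.

\begin{assumptions}\label{ass:local}
Each map $t\mapsto\Phi(t|x)$ is $C^1$ and strictly increasing, and the inter-jumping times are almost surely finite. On $J$, the function $\Delta$ is continuous and positive, and $a$ is Borel with $0<\underline a\le a\le\overline a<\infty$.
\end{assumptions}

\begin{assumption}\label{ass:rec}
Almost surely, $L_n(u)\to\infty$.
\end{assumption}

\begin{assumptions}\label{ass:kernel}
The kernel $K$ is Lipschitz, vanishes outside $[-1,1]$ and has integral one. It may change sign.
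\end{assumptions}

These three conditions are in force throughout. Jumps may go up or down, $Q$ may have atoms, and there need not be an invariant probability. The next condition is used only for the law of the maximal deviation.

\begin{assumption}\label{ass:holder}
The function $a$ is H\"older continuous on $J$, with some positive exponent.
\end{assumption}

The effective sample size is $k_n=\#\{i\le n: Z_i^-\in J\}$. Let $\rho_1<\rho_2<\dots$ be the indices of the pieces passing through $v$, and set
\begin{gather*}
q=\P\big(L_{\rho_2}(u)>L_{\rho_1}(u)\big),\qquad \theta=\E[k_{\rho_2}-k_{\rho_1}],\\
\ell(y)=\theta^{-1}\,\E[L_{\rho_2}(y)-L_{\rho_1}(y)],\qquad f=a\ell .
\end{gather*}
Lemma~\ref{lem:cycles} shows that $q>0$, that $f$ is a probability density on $J$, and that $L_n/k_n\to\ell$ uniformly on $J$. In the ergodic case, $k_n/n\to\mu^-(J)$ and $f=\mu^-/\mu^-(J)$.

\paragraph{Conventions} The positive constants $c$ and $C$, and those implicit in $O(\cdot)$ and $\asymp$, may change from line to line. They depend only on $I$, $J$, $h_0$, $K$, $\underline a$, $\overline a$, a lower bound for $q$, and the exponent $\eta$ and H\"older parameters of the statement at hand. A property indexed by $k$ holds \emph{eventually} if it holds for all $k\ge k_*$, where the random \emph{threshold} $k_*$ satisfies $\P(k_*>k)\le C/k$. For a property indexed by $n$, this means for all $n$ with $k_n\ge k_*$. We enlarge the probability space when needed, and write
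$$r_k=\sqrt{k\log k},\qquad H_\eta(k)=[k^{-1+\eta},k^{-\eta}]\quad(0<\eta<1/2).$$

\subsection{Main results}

\begin{theorem}\label{th:iid}
There are independent variables $\xi_1,\xi_2,\dots$ with density $f$ and a random permutation $\pi$ of the positive integers such that the $k$-th pre-jump location falling in $J$ is $\xi_{\pi(k)}$, and eventually
$$\{j:j\le k-Cr_k\}\subset\{\pi(1),\dots,\pi(k)\}\subset\{j:j\le k+Cr_k\}.$$
\end{theorem}

The remaining results hold for both $\diamondsuit$ and $\heartsuit$, and we drop the superscript. The estimator $\clubsuit$ is covered by Remark~\ref{rem:club}. Define the smoothed targets
$$\lambda_h^{\diamondsuit}(x)=\frac{\Delta(x)}{\ell(x)}\int K_h(y-x)f(y)\,\ud y,\qquad
\lambda_h^{\heartsuit}(x)=\Delta(x)\int K_h(y-x)a(y)\,\ud y,$$
and the studentized error
$$\calT_n(x,h)=\frac{\widehat\lambda_n(x,h)-\lambda_h(x)}{\widehat s_n(x,h)}.$$
With $\omega^{\diamondsuit}=1$ and $\omega^{\heartsuit}=1/\ell$, put
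$$\psi_{x,h}(y)=K\Big(\frac{y-x}h\Big)\,\omega(y),\qquad e_{x,h}=\frac{\psi_{x,h}\sqrt f}{\|\psi_{x,h}\sqrt f\|_2}.$$

\begin{theorem}\label{th:strong}
There is a centered Gaussian field $W(t,\varphi)$, indexed by $t\ge0$ and $\varphi\in L^2(J)$ and with covariance $(t\wedge t')\int\varphi\varphi'$, such that eventually, for all $x\in I$ and all $h\in[k_n^{-1}\log^3k_n,\,h_0]$,
$$\Big|\calT_n(x,h)-\frac{W(k_n,e_{x,h})}{\sqrt{k_n}}\Big|\le C\Big(\sqrt{h\log k_n}+\frac{\log^2k_n}{\sqrt{k_nh}}\Big)$$
and $\widehat s_n(x,h)\asymp\Delta(x)/\sqrt{k_nh}$. If $a$ and $\ell$ are continuous at $x$, then almost surely $k_nh\,\widehat s_n(x,h)^2\to\tau^2\lambda(x)^2/f(x)$ as $n\to\infty$ and $h\to0$ within this range.
\end{theorem}

The next theorem gives the exact almost sure size of the error. Both parts allow data-driven bandwidths.

\begin{theorem}\label{th:as}
(a) For every $\eta\in(0,1/2)$, almost surely,
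$$\sup_{h\in H_\eta(k_n)}\left|\frac{\sup_{x\in I}|\calT_n(x,h)|}{\sqrt{2\log(1/h)}}-1\right|\longrightarrow0.$$
(b) Let $x\in I$, $0<\gamma<1$ and $\beta>0$. If $h_nk_n^\gamma\to\beta$ almost surely, then for each choice of sign,
$$\limsup_{n\to\infty}\frac{\pm\calT_n(x,h_n)}{\sqrt{2\log\log k_n}}=1\quad\text{almost surely}.$$
\end{theorem}

Theorem~\ref{th:strong} does not by itself give a limit in law, because $k_n$ depends on $W$. The following result removes this dependence. Its accuracy is measured by
$$\varepsilon_n=\E\Big[\frac1{1+L_n(v)}\Big],$$
which always tends to zero. If $\E\rho_2<\infty$, then $\P(L_n(v)<j)\le j\,\E\rho_2/n$, and so $\varepsilon_n$ is at most of order $n^{-1}\log n$. By a white noise we mean a centered Gaussian process $B$ on $L^2(J)$ with covariance $\int\varphi\varphi'$.

\begin{theorem}\label{th:fixed}
Let $\eta\in(0,1/2)$. For every $n$ there are a white noise $B$ and a random integer $\tilde k\ge1$, independent of $B$, such that with probability at least $1-C\varepsilon_n^c$ we have $\tilde k\ge c\,\varepsilon_n^{-1/4}$ and
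$$\Big|\frac{k_n}{\tilde k}-1\Big|+\sup_{h\in H_\eta(\tilde k)}\ \sup_{x\in I}\big|\calT_n(x,h)-B(e_{x,h})\big|\le C\tilde k^{-c}.$$
\end{theorem}

Let $e^0_{x,h}=K((\cdot-x)/h)/(\tau\sqrt h)$, and let $\Psi_h$ be the distribution function of $\sup_{x\in I}|B(e^0_{x,h})|$. It depends only on $K$ and $|I|/h$, so it can be tabulated without knowing the model.

\begin{theorem}\label{th:law}
Let $\eta\in(0,1/2)$ and $h_n=\beta_nk_n^{-\gamma}$, where $\beta_n>0$ is deterministic and $0\le\gamma\le1$. The case $\gamma=0$ is that of deterministic bandwidths. Put $\delta_n=C\varepsilon_n^c+\P(h_n\notin H_\eta(k_n))$ and $S_n=\sup_{x\in I}|\calT_n(x,h_n)|$.

(a) For each $x\in I$, the Kolmogorov distance between the law of $\calT_n(x,h_n)$ and $\mathcal N(0,1)$ is at most $\delta_n$.

(b) Under Assumption~\ref{ass:holder},
$$\sup_{0\le\alpha\le1}\big|\P\big(\Psi_{h_n}(S_n)\le\alpha\big)-\alpha\big|\le\delta_n.$$

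(c) Under Assumption~\ref{ass:holder}, if $\delta_n\to0$, then with $A_n=\sqrt{2\log(|I|/h_n)}$ and for all $z\in\R$,
$$\P\Big(A_n(S_n-A_n)-\log\frac{\|K'\|_2}{2\pi\tau}\le z\Big)\longrightarrow\exp(-2e^{-z}).$$
\end{theorem}

\begin{corollary}\label{cor:band}
Suppose that $a$ belongs to the H\"older class of order $\nu>0$ on $J$, and that $\int y^jK(y)\,\ud y=0$ for all integers $1\le j<\nu$. Let $h_n=k_n^{-\gamma}$ with $1/(2\nu+1)<\gamma<1$. Then, for every $n$ and every $\alpha\in(0,1)$,
$$\Big|\P\Big(\forall x\in I,\ |\widehat\lambda_n^{\heartsuit}(x,h_n)-\lambda(x)|\le\Psi_{h_n}^{-1}(1-\alpha)\,\widehat s_n(x,h_n)\Big)-(1-\alpha)\Big|\le C\varepsilon_n^c,$$
where the constants also depend on $\gamma$. The same holds for $\diamondsuit$ if $f$ belongs to this H\"older class as well.
\end{corollary}

These results are proved in Appendix~\ref{app}. For $\heartsuit$, the transition kernel and the behavior of the process outside $J$ enter the coverage bound only through $q$ and $\varepsilon_n$.

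\begin{remark}\label{rem:club}
Let $Q(\cdot|x)=\delta_{g(x)}$, where $g$ is $C^1$ and strictly increasing, with $g'>0$ on $J$. The image of the process under $g$ is a PDMP with pre-jump locations $g(Z_i^-)=Z_i$. At the point $g(x)$, it has speed $g'(x)\Delta(x)$, jump rate $\lambda(x)$ and passage count $L_n(x)$. Its estimator $\diamondsuit$ at $g(x)$ is therefore $\widehat\lambda_n^{\clubsuit}(x,h)$. All the results thus hold for $\clubsuit$, on the interval $g(I)$, with $a$ and $f$ replaced by $a/g'$ and $f/g'$. This explains the factor $g'(x)$ in Theorem~\ref{th:AD}.
\end{remark}

\begin{remark}\label{rem:AD}
In the ergodic setting of Theorem~\ref{th:AD}, suppose that $a$ is continuous and $\mu^-$ is positive and Lipschitz near $x$, and take a small interval $J$ around $x$. Then $k_nf(x)\sim n\mu^-(x)$ and $\lambda_h^{\diamondsuit}(x)-\lambda(x)$ is of order at most $h$. Theorems~\ref{th:strong}, \ref{th:as} and \ref{th:law}(a) give back both conclusions of Theorem~\ref{th:AD}, with no mixing condition. Dropping that condition matters: as printed, inequality (13) of \cite{AD25} taken at two equal starting points forces the transition laws to be Dirac masses.
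\end{remark}

\subsection{Sketch of the proof}

The passages through $v$ cut the path into independent cycles. A cycle may be very long, but the number of its pieces that meet $J$ has a geometric tail. It follows that $L_n=k_n\ell+O(r_{k_n})$ uniformly on $J$.

We then build the path from a planar Poisson process, in such a way that its first $n$ pieces use up the atoms lying under the graph of $L_n$. The atoms under the graph of $t\ell$, ordered by $t$, form an independent sample. This gives Theorem~\ref{th:iid}. Only $O(hr_k+\log k)$ of the misplaced observations fall in a window of width $2h$, which is small compared with $\sqrt{kh}$. The Koml\'os--Major--Tusn\'ady theorem then yields Theorem~\ref{th:strong}.

For Theorem~\ref{th:fixed}, we show that the number of cycles completed after $n$ jumps is nearly determined by a few very long cycles. Resampling those cycles barely changes the estimator, and it produces a path that is independent of them.

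\section{Application to the TCP model and its variants}\label{s:tcp}

\subsection{TCP process}

Here $a(y)=y$, and $Z_i^2=\kappa^2(Z_{i-1}^2+2E_i)$ with independent standard exponential variables $E_i$. Given $Z_0$, the means of $Z_i^2$ are bounded. By Fatou's lemma, the chain almost surely returns infinitely often to some bounded set. From a bounded set, it has a probability bounded away from zero of falling below $u$ in a fixed number of steps and then passing through $u$. Assumption~\ref{ass:rec} follows, for every $J\subset(0,\infty)$.

If $K$ is even, then $\lambda_h^{\heartsuit}=\lambda$ because $a$ is linear. The band of Corollary~\ref{cor:band} is then valid for every $\gamma\in(0,1)$, by Theorem~\ref{th:law}(b).

\subsection{Two variants}

\paragraph{Resets} Suppose that each jump of the TCP process is replaced, with a fixed probability in $(0,1)$, by a reset to a level $x_0\in I$. The same argument proves recurrence. A cycle contains a piece starting at $x_0$ with positive probability, so $\ell(x_0)>\ell(x_0-)$. For an even kernel,
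$$\lambda_h^{\diamondsuit}(x_0)\longrightarrow\lambda(x_0)\,\frac{\ell(x_0-)+\ell(x_0)}{2\ell(x_0)}<\lambda(x_0).$$
By Theorem~\ref{th:as}, the estimator $\diamondsuit$ is inconsistent at $x_0$. The band based on $\heartsuit$ keeps its level on the whole of $I$.

\paragraph{A null recurrent process} Take $\Phi(t|x)=x+t$, $\lambda=1$ and $Q(\cdot|x)=\delta_{(x-1)^+}$. Then $Z_i=(Z_{i-1}+E_i-1)^+$ is a reflected centered random walk. It has no invariant probability, so Theorem~\ref{th:AD} does not apply. It returns to $0$ infinitely often, so all the results of Section~\ref{s:main} do.

\section{Concluding remarks}\label{s:conclusion}

On an interval that the process keeps crossing, the kernel estimators of the jump rate behave like density estimators computed from $k_n$ independent observations. This is true of their exact almost sure rates and of the law of their maximal error. The weights of $\heartsuit$ also remove the influence of $Q$ on the bias, which makes it the natural choice for confidence bands.

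We have not optimized the exponents $c$, and the bands do not adapt to unknown smoothness. The proof relies on passages through a point and is specific to dimension one. It does not cover the space-time estimator of \cite{AM16}.

\appendix
\section{Proof of the main results}\label{app}

A property whose failure probability at $k$ is $O(k^{-2})$ holds eventually, and so does a finite conjunction of properties that hold eventually. We use the following published results.

\begin{itemize}
\item[(F1)] \emph{Kiefer approximation} \cite[Theorem 4]{KMT75}, see also \cite{CL98}. Independent uniform variables $U_j$ can be coupled with a Brownian sheet $W_0$ on $\R_+\times[0,1]$ so that, for all $k\ge2$ and $z>0$, with probability at least $1-Ce^{-cz}$,
$$\sup_{0\le s\le1}\Big|\sum_{j\le k}(\I_{\{U_j\le s\}}-s)-W_0(k,s)+sW_0(k,1)\Big|\le(C\log k+z)\log k.$$
\item[(F2)] \emph{Maximal inequality} \cite{OP73}. For $z>0$,
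$$\P\Big(\sup_{t\le T,\,s\le S}|W_0(t,s)|>z\Big)\le8e^{-z^2/(2TS)}.$$
\item[(F3)] \emph{Dudley and Borell--TIS inequalities} \cite[Theorems 1.3.3 and 2.1.1]{AT07}. Let $X$ be a continuous centered Gaussian field on a subset of $[0,1]^2$, with $\|X_s\|_2\le\sigma$ and $\|X_s-X_{s'}\|_2\le A|s-s'|$. Then
$$\E\sup|X|\le C\sigma\sqrt{\log(2+A/\sigma)},\qquad\P(\sup|X|>\E\sup|X|+\sigma z)\le e^{-z^2/2}.$$
\item[(F4)] \emph{Anti-concentration} \cite[Corollary 2.1]{CCK14}. If $X$ is a separable, almost surely bounded, centered Gaussian process with unit variances, then for all $z\in\R$ and $\epsilon>0$,
$$\P(|\sup|X|-z|\le\epsilon)\le4\epsilon(1+\E\sup|X|).$$
\item[(F5)] \emph{Gaussian extremes} \cite[Appendix]{BR73}. Let $X$ be a continuous centered stationary Gaussian process whose covariance has compact support and equals $1-b^2s^2/2+o(s^2)$ near $0$, with $b>0$. Put $A=\sqrt{2\log T}$. As $T\to\infty$,
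$$\P\Big(A\big(\sup_{[0,T]}|X|-A\big)-\log\frac b{2\pi}\le z\Big)\to\exp(-2e^{-z}).$$
\end{itemize}

\subsection{Cycles and passage counts}

Let $\calF_i=\sigma(Z_0,Z_1^-,\dots,Z_i)$, $p=e^{-\overline a(v-u)}$, $m_n=L_n(v)$ and $\rho_0=0$. Let $N_n$ be the counting measure of those $Z_1^-,\dots,Z_n^-$ that lie in $J$.

Given $\calF_{i-1}$ and given that the $i$-th piece meets $J$, this piece passes through $v$ with probability at least $p$, by \eqref{eq:hazard}. Infinitely many pieces meet $J$, so every $\rho_j$ is finite. Moreover, the number $V_j$ of pieces with index in $(\rho_j,\rho_{j+1}]$ that meet $J$ satisfies
\begin{equation}\label{eq:geom}
\P(V_j>r)\le(1-p)^r,\qquad j,r=0,1,2,\dots
\end{equation}
Given $\calF_{i-1}$ and $Z_{i-1}\le v<Z_i^-$, the law of $Z_i^-$ is $R(\cdot|v)$. Hence the \emph{cycles}
$$\calC_j=(Z_i^-,Z_i)_{\rho_j\le i<\rho_{j+1}},\qquad j\ge1,$$
are i.i.d.\ and independent of the initial segment $\calC_0$ that precedes them. The variable $V_j$ and the restriction of $Y_j=L_{\rho_{j+1}}-L_{\rho_j}$ to $J$ are functions of $\calC_j$.

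\begin{lemma}\label{lem:cycles}
We have $q>0$, $\theta\asymp1$ and $\int_Jf=1$. On $J$, the function $\ell$ is right-continuous, $\ell\asymp1$, and its total variation is at most $C$. There is a threshold $k_*$ such that, whenever $k_n\vee m_n\ge k_*$, we have $k_n\asymp m_n$ and
\begin{equation}\label{eq:L}
|k_n-\theta m_n|+\sup_J|L_n-k_n\ell|\le Cr_{k_n}.
\end{equation}
\end{lemma}

\begin{proof}
The i.i.d.\ variables $Y_j(u)$ have an infinite sum, so $q>0$. The first piece of a cycle that passes through $u$ covers all of $J$ with conditional probability at least $p$. Thus $pq\le\E Y_1(y)\le\E V_1\le1/p$ on $J$.

By \eqref{eq:hazard}, the conditional density of $Z_i^-$ given $\calF_{i-1}$ is $a(y)\P(Z_{i-1}\le y<Z_i^-|\calF_{i-1})$ on $J$. Since $\{\rho_1<i\le\rho_2\}\in\calF_{i-1}$, summing over $i$ gives $\theta=\int_Ja\,\E Y_1$. Hence $\theta\asymp1$, $\ell\asymp1$ and $\int_Jf=1$.

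Among the $V_j$ pieces above, let $Y_j^+(y)$ count those whose left end is at most $y$, and $Y_j^-(y)$ those whose right end is at most $y$. These functions are nondecreasing, right-continuous and bounded by $V_j$. We have $Y_j=Y_j^+-Y_j^-$ on $J$, which gives the regularity of $\ell$. Also, $k_{\rho_{j+1}}-k_{\rho_j}=Y_j^-(v)$ almost surely.

Fix $m$ and a sign. Choose $u=y_0<\dots<y_d=v$, with $d\le m+1$, such that $\E Y_1^\pm(y_{l+1}-)-\E Y_1^\pm(y_l)\le1/(pm)$ for all $l$. By \eqref{eq:geom} and Bernstein's inequality, the sum $\sum_{j=1}^m(Y_j^\pm-\E Y_1^\pm)$ is $O(r_m)$ at any given point $y_l$ or left limit $y_l-$, except with probability $O(m^{-3})$. A union bound and monotonicity give
$$\sup_J\Big|\sum_{j=1}^m(Y_j^\pm-\E Y_1^\pm)\Big|\le Cr_m,\qquad\max_{0\le j\le m}V_j\le C\log m,$$
except with probability $O(m^{-2})$. So both bounds hold for all $m$ beyond a threshold $m_*$.

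Up to errors $O(V_0+V_{m_n})$, the quantities $L_n$ and $k_n$ equal $\sum_{j=1}^{m_n}Y_j$ and $\sum_{j=1}^{m_n}Y_j^-(v)$. After increasing $m_*$ by a constant, this proves the claim when $m_n\ge m_*$. Finally, $m_n<m_*$ implies $k_n\le k_{\rho_{m_*}}\le Cm_*$. We may therefore take $k_*=(C+1)m_*$.
\end{proof}

\subsection{Rearrangement: proof of Theorem~\ref{th:iid}}

Let $\calP_0$ be a Poisson process on $J\times(0,\infty)$ with intensity $a(y)\,\ud y\,\ud s$, independent of $Z_0$. We construct the chain together with point processes $\calP_i$. All draws below use fresh randomness. Given $Z_{i-1}$ and $\calP_{i-1}$, proceed as follows.
\begin{enumerate}
\item If $Z_{i-1}>v$, draw $Z_i^-$ from $R(\cdot|Z_{i-1})$. If $Z_{i-1}<u$, draw a candidate from $R(\cdot|Z_{i-1})$, and accept it as $Z_i^-$ if it is at most $u$.
\item If $Z_i^-$ is not yet defined, put $z=Z_{i-1}\vee u$. If $\calP_{i-1}$ has an atom in $[z,v]\times(0,1]$, \emph{consume} the leftmost one and let $Z_i^-$ be its abscissa. Otherwise, draw $Z_i^-$ from $R(\cdot|v)$.
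\item Draw $Z_i$ from $Q(\cdot|Z_i^-)$. To get $\calP_i$, delete the consumed atom, if any, and lower by one unit every atom with abscissa in $[Z_{i-1},Z_i^-)$.
\end{enumerate}
We claim that $\calP_i$ has the law of $\calP_0$ and is independent of $\calF_i$. Suppose that this holds for $i-1$. In step 2, the strip $[z,y]\times(0,1]$ is empty with probability $\exp(-\int_z^ya)$, so $Z_i^-$ has the correct conditional law by \eqref{eq:hazard}. Given $Z_i^-$, the unconsumed atoms form a Poisson process on the complement of the explored strip $([Z_{i-1},Z_i^-)\cap J)\times(0,1]$. The lowering maps this complement onto $J\times(0,\infty)$ and preserves the intensity. This proves the claim. We have therefore constructed a version of the chain.

An atom $(y,s)$ of $\calP_0$ that survives $n$ steps sits at height $s-L_n(y)>0$. An atom consumed at a step $i\le n$ satisfies $s\le L_{i-1}(y)+1\le L_n(y)+1$. Thus, almost surely, the set of atoms consumed by time $n$ lies between
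\begin{equation}\label{eq:sandwich}
\{(y,s)\in\calP_0:s\le L_n(y)\}\quad\text{and}\quad\{(y,s)\in\calP_0:s\le L_n(y)+1\},
\end{equation}
and their abscissas are the atoms of $N_n$.

The deterministic map $(y,s)\mapsto(y,s/\ell(y))$ sends $\calP_0$ to a Poisson process with intensity $f(y)\,\ud y\,\ud t$. List its atoms as $(\xi_j,\Gamma_j)$ with $\Gamma_1<\Gamma_2<\dots$. The $\xi_j$ are independent with density $f$, and the $\Gamma_j$ form a unit rate Poisson process. Let $\pi(k)$ be the label of the $k$-th consumed atom.

Choose $n$ with $k_n=k$. By \eqref{eq:L}, \eqref{eq:sandwich} and $\ell\asymp1$, eventually
$$\{j:\Gamma_j\le k-Cr_k\}\subset\{\pi(1),\dots,\pi(k)\}\subset\{j:\Gamma_j\le k+Cr_k\}.$$
By Chernoff's bound, the two outer sets eventually have $k+O(r_k)$ elements. This gives the stated inclusions. The map $\pi$ is injective by construction, and it is onto by the left inclusion. \qed

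\subsection{Strong approximation: proof of Theorem~\ref{th:strong}}

Let $F$ be the distribution function of $f$. Apply (F1) to $U_j=F(\xi_j)$, and put
$$W(t,\varphi)=\int_0^1\frac{\varphi}{\sqrt f}\big(F^{-1}(s)\big)\,W_0(t,\ud s),\qquad G(t,h,x)=\frac{W(t,e_{x,h})}{\sqrt t}.$$
The field $W$ has the required covariance. All the variables involved take values in standard Borel spaces. By drawing them from their conditional law given the chain, we may assume that $(\xi_j)$, $W_0$ and the thresholds are functions of the chain and of one independent uniform variable.

Let $\calV_h$ be the set of right-continuous functions of bounded variation that vanish outside some interval $[y_0,y_0+2h]\subset(u,v)$. Let $\|\psi\|$ be the sum of the supremum norm and the total variation. For $\psi\in\calV_h$ we use the version given by integration by parts,
\begin{equation}\label{eq:ibp}
W(t,\psi\sqrt f)=-\int\big[W_0(t,F(y))-W_0(t,F(y_0))\big]\,\psi(\ud y).
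\end{equation}

\begin{lemma}\label{lem:local}
Eventually, for all $h\in[1/k,1]$, all $\psi\in\calV_h$, all $n$ with $k_n=k$ and all integers $0\le t,t'\le k$,
\begin{align}
\Big|N_n(\psi)-k\int\psi f-W(k,\psi\sqrt f)\Big|&\le C\|\psi\|\,(hr_k+\log^2k),\label{eq:N}\\
|W(t,\psi\sqrt f)-W(t',\psi\sqrt f)|&\le C\|\psi\|\sqrt{|t-t'|\,h\log k}.\label{eq:W}
\end{align}
\end{lemma}

\begin{proof}
Cut $J$ into $\lceil r_k/\log k\rceil$ equal cells. In each cell, the number of $\xi_j$ with $|j-k|\le Cr_k$ is binomial with mean $O(\log k)$. By Chernoff's bound, all these numbers are eventually $O(\log k)$. An interval of length $2h$ meets $O(1+hr_k/\log k)$ cells. Theorem~\ref{th:iid} therefore gives
$$\Big|N_n(\psi)-\sum_{j\le k}\psi(\xi_j)\Big|\le C\|\psi\|\,(hr_k+\log k).$$
By (F1) with $z=C\log k$ and integration by parts, eventually
$$\sum_{j\le k}\psi(\xi_j)=k\int\psi f+W(k,\psi\sqrt f)-W_0(k,1)\int\psi f+O(\|\psi\|\log^2k).$$
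Since $W_0(k,1)=O(r_k)$ eventually and $\int\psi f=O(h\|\psi\|)$, we obtain \eqref{eq:N}.

For $t\ne t'$, the process $(W_0(t,\cdot)-W_0(t',\cdot))/\sqrt{|t-t'|}$ is a Brownian motion. Except with probability $O(k^{-4})$, its increment over every interval of length $l$ is $O(\sqrt{(l\vee k^{-1})\log k})$. This follows from the Gaussian tail bound at pairs of multiples of $1/k$, and from the reflection principle between consecutive multiples. Take a union bound over $t,t'$. Since $F$ is Lipschitz, \eqref{eq:ibp} gives \eqref{eq:W}.
\end{proof}

The next lemma is deterministic. It does not require $k=k_n$, which will be useful in Subsection~\ref{ss:clock}.

\begin{lemma}\label{lem:student}
Let $k\ge C$, $k^{-1}\log^3k\le h\le h_0$ and $\log^2k\le\mathcal E\le\sqrt{kh\log k}$. Suppose that $\sup_J|L_n-k\ell|=O(r_k)$ and that, for all $\psi\in\calV_h$,
\begin{gather*}
N_n(\psi)=k\int\psi f+W(k,\psi\sqrt f)+O\big(\|\psi\|(hr_k+\mathcal E)\big),\\
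W(k,\psi\sqrt f)=O\big(\|\psi\|\sqrt{kh\log k}\big).
\end{gather*}
Then, uniformly in $x\in I$,
\begin{gather*}
\calT_n(x,h)=G(k,h,x)+O\big(\sqrt{h\log k}+\mathcal E/\sqrt{kh}\big),\\
\widehat s_n(x,h)^2=\frac{\Delta(x)^2\int\psi_{x,h}^2f}{kh^2\ell(x)^2\omega(x)^2}\Big(1+O\Big(\sqrt{\frac{\log k}{kh}}\Big)\Big).
\end{gather*}
\end{lemma}

\begin{proof}
Write $\psi=\psi_{x,h}$. By Lemma~\ref{lem:cycles}, $\int\psi^2f\asymp h$, and the functions $\psi$, $\psi^2$ and $\I_{[x-h,x+h)}$ belong to $\calV_h$ with norms $O(1)$. Each of these three functions $\varphi$ thus satisfies
$$N_n(\varphi)=k\int\varphi f+O(\sqrt{kh\log k}).$$
In particular, $N_n([x-h,x+h))=O(kh)$. Let $\widehat\psi=\psi\,k\ell/(1+L_n)$, so that $\widehat\psi=\psi\,(1+O(r_k/k))$. The definitions give
$$\calT_n^{\diamondsuit}=\frac{N_n(\psi)-\frac{L_n(x)}{\ell(x)}\int\psi f}{\sqrt{N_n(\psi^2)}},\qquad
\calT_n^{\heartsuit}=\frac{N_n(\widehat\psi)-k\int\psi f}{\sqrt{N_n(\widehat\psi^2)}}.$$
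Replacing $L_n(x)/\ell(x)$ by $k$, or $\widehat\psi$ by $\psi$, changes the numerators and the squared denominators by $O(hr_k)$. In both cases the numerator is therefore $W(k,\psi\sqrt f)+O(hr_k+\mathcal E)$, and the squared denominator is
$$k\int\psi^2f\cdot\big(1+O(\sqrt{\log k/(kh)})\big).$$
The first claim follows, because $G(k,h,x)=O(\sqrt{\log k})$ and $\log k\le\mathcal E$. The standard error is the denominator multiplied by $\Delta(x)/(hL_n(x))$ for $\diamondsuit$, and by $\Delta(x)/(kh)$ for $\heartsuit$. This gives the second claim.
\end{proof}

Theorem~\ref{th:strong} follows by taking $k=k_n$ and $\mathcal E=\log^2k$, and using \eqref{eq:L}, \eqref{eq:N} and \eqref{eq:W} with $t'=0$. At a continuity point of $a$ and $\ell$, we have $\int\psi_{x,h}^2f\sim h\tau^2\omega(x)^2f(x)$, and $\Delta^2f/\ell^2=\lambda^2/f$. This gives the limit of the standard error. \qed

\subsection{Almost sure rates: proof of Theorem~\ref{th:as}}

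The error in Theorem~\ref{th:strong} tends to zero uniformly over $H_\eta(k_n)$. It is therefore enough to prove both statements for $G(k_n,h,x)$. Write
$$G(t,h,x)=\frac{W(t,\bar\psi_{x,h}\sqrt f)}{\sqrt{th}},\qquad\bar\psi_{x,h}=\frac{\sqrt h\,\psi_{x,h}}{\|\psi_{x,h}\sqrt f\|_2}.$$
We have $\|\bar\psi_{x,h}\|=O(1)$. Since $K'\in L^1$, translations and dilations act continuously on $K$ in the norm $\|\cdot\|$. Multiplication by $\omega$ is bounded in this norm. Hence there is a function $\varpi$, tending to $0$ at $0$, such that
\begin{equation}\label{eq:cont}
\|\bar\psi_{x,h}-\bar\psi_{x',h'}\|\le\varpi(\delta)\qquad\text{if }|h'/h-1|\le\delta\text{ and }|x-x'|\le\delta h.
\end{equation}
For small $\delta$, this difference belongs to $\calV_{2h}$.

\textbf{Part (a).} By \eqref{eq:W} and \eqref{eq:cont}, almost surely, for large integers $t\le t'\le(1+\delta)t$, for $h\ge1/t$ and for $(x',h')$ as in \eqref{eq:cont},
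$$|G(t,h,x)-G(t',h',x')|\le C\big(\varpi(\delta)+\sqrt\delta\big)\sqrt{\log t}.$$
Moreover, $\log(1/h)\asymp\log t$ on $H_{\eta/2}(t)$. We may therefore restrict attention to the times $t_i=\lfloor e^{\sqrt i}\rfloor$ and to a geometric grid of $O(i)$ bandwidths in $H_{\eta/2}(t_i)$ with ratio $1+1/\sqrt i$. For the upper bound, we may also restrict $x$ to a grid of $O(\sqrt i/h)$ points with mesh at most $h/\sqrt i$.

Fix $\epsilon\in(0,1)$, an index $i$ and a grid bandwidth $h$. Each $G(t_i,h,x)$ is standard normal. So the maximum of $|G|$ over the $x$-grid exceeds $(1+\epsilon)\sqrt{2\log(1/h)}$ with probability at most $C\sqrt i\,h^{2\epsilon}\le C\sqrt i\,t_i^{-\epsilon\eta}$.

On the other hand, points of $I$ at mutual distance at least $2h$ give independent variables, and there are $\lfloor|I|/(2h)\rfloor$ such points. For small $h$, this yields
\begin{equation}\label{eq:lower}
\P\Big(\sup_{x\in I}|G(t_i,h,x)|\le(1-\epsilon)\sqrt{2\log(1/h)}\Big)\le\exp(-h^{-\epsilon}).
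\end{equation}
Both bounds are summable over $i$ and the grid bandwidths. The Borel--Cantelli lemma proves (a).

\textbf{Part (b).} Fix $\vartheta>1$, and put $t_i=\lceil\vartheta^i\rceil$ and $b_i=\beta t_i^{-\gamma}$. Then $\log\log t_i\sim\log i$. By (F2), stationarity of the increments of $W_0$ and Borel--Cantelli, almost surely for large $i$,
$$|W_0(t,F(y))-W_0(t,F(x))|\le C\sqrt{t_ib_i\log i}\qquad\text{for }t\le t_i,\ |y-x|\le2b_i.$$
In the same way, the increment of $W_0(\cdot,F(y))-W_0(\cdot,F(x))$ between $t_i$ and any $t\in[t_i,t_{i+1}]$ is at most $C\sqrt{(t_{i+1}-t_i)b_i\log i}$. Together with \eqref{eq:ibp} and \eqref{eq:cont}, this gives, for small $\delta$,
\begin{equation}\label{eq:lil}
|G(t,h,x)-G(t_i,b_i,x)|\le C\big(\varpi(\delta)+\sqrt\delta\big)\sqrt{\log i}
\end{equation}
whenever $|h/b_i-1|\le\delta$, provided that either $t=t_i$, or $t\in[t_i,t_{i+1}]$ and $\vartheta\le1+\delta/2$.

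The variables $G(t_i,b_i,x)$ are standard normal, so $\limsup|G(t_i,b_i,x)|/\sqrt{2\log i}\le1$. Taking $\vartheta=1+\delta/2$ in \eqref{eq:lil} and letting $\delta\to0$ gives the upper bound.

For the lower bound, take $\vartheta$ large. The variables $W(t_i,e_{x,b_i})-W(t_{i-1},e_{x,b_i})$ are independent with variances $t_i-t_{i-1}$, and $W(t_{i-1},e_{x,b_i})$ has variance $t_{i-1}$. The two Borel--Cantelli lemmas give
$$\limsup_i\frac{\pm G(t_i,b_i,x)}{\sqrt{2\log i}}\ge\sqrt{1-1/\vartheta}-1/\sqrt\vartheta.$$
The sequence $k_n$ takes every positive integer value. When $k_n=t_i$, we may replace $b_i$ by $h_n=b_i(1+o(1))$, by \eqref{eq:lil}. Letting $\vartheta\to\infty$ completes the proof. \qed

\subsection{Decoupling of the sample size: proof of Theorem~\ref{th:fixed}}\label{ss:clock}

Until Step 4 we work conditionally on $\calC_0$, which determines $\rho_1$ and $V_0$. Let $\sigma_j=\rho_{j+1}-\rho_j$ and $\Sigma_m=\sigma_1+\dots+\sigma_m$. If $\rho_1>n$, set $U=1$. Otherwise, set
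$$s=n+1-\rho_1,\qquad U=\frac s{\E[\sigma_1\wedge s]}\ge1,\qquad\text{so that }m_n=\min\{m:\Sigma_m\ge s\}.$$
Put $D=U^{\eta/30}$. We shall prove that, on $\{V_0\le D\}$, the displayed inequality of the theorem and the bound $\tilde k\ge c\sqrt U$ hold except with conditional probability $O(1/D)$. We may assume that $U$ exceeds a large constant. For smaller $U$ the assertion is trivial, and we take $\tilde k=1$ and any independent white noise.

\textbf{Step 1: order of magnitude of $m_n$.} The event $\{m_n\le m\}$ implies $\sum_{j\le m}(\sigma_j\wedge s)\ge s$. By Markov's inequality, it has probability at most $m/U$. Also $\sum_{j\le m_n}(\sigma_j\wedge s)\le2s$, so Wald's identity gives $\E[m_n|\calC_0]\le2U$. Hence, except with probability $3/D$,
\begin{equation}\label{eq:range}
U/D\le m_n\le UD.
\end{equation}

\textbf{Step 2: the longest cycles nearly determine $m_n$.} Set
$$\delta=D^8/U,\qquad w=\lceil U/D^3\rceil,\qquad\bar m=\lceil2UD\rceil.$$
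Choose $b$ with $\P(\sigma_1>b)\le\delta\le\P(\sigma_1\ge b)$. By randomizing on $\{\sigma_j=b\}$, give each cycle a Bernoulli mark $\chi_j$ of mean $\delta$, such that $\sigma_j\ge b$ when $\chi_j=1$ and $\sigma_j\le b$ when $\chi_j=0$. We can then write $\calC_j=\calC_j^{\chi_j}$. Here $(\chi_j)$, $(\calC_j^0)$ and $(\calC_j^1)$ are independent i.i.d.\ sequences, and $\calC_j^0$ and $\calC_j^1$ have the conditional laws of a cycle given its mark.

Let $\tilde\sigma_j=\sigma_j$ if $\chi_j=1$, and $\tilde\sigma_j=\E[\sigma_1|\chi_1=0]$ otherwise. Let $\tilde\Sigma_m$ be the partial sums of the $\tilde\sigma_j$, and define
$$\tilde m=\min\{m:\tilde\Sigma_m\ge s\},\qquad\tilde k=\lceil\theta\tilde m\rceil.$$
These are functions of $(\chi_j,\calC_j^1)_{j\ge1}$ only.

Put $A=\E[\sigma_1\wedge b]$, so that $A\ge\delta b$. The two random walks $\Sigma_m-\tilde\Sigma_m$ and $\sum_{j\le m}(\sigma_j\wedge b-A)$ are centered. Their steps have variance at most
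$$\E[(\sigma_1\wedge b)^2]\le bA\le A^2/\delta.$$
By Kolmogorov's inequality, both walks stay within $wA/4$ of zero up to time $\bar m$, except with probability $32\bar m/(\delta w^2)=O(1/D)$. On that event, $\Sigma_{m+w}-\Sigma_m\ge wA/2$ for $0\le m\le\bar m-w$. If \eqref{eq:range} also holds, then
$$\tilde\Sigma_{m_n+w}\ge\Sigma_{m_n}+wA/4\ge s,\qquad\tilde\Sigma_{m_n-1-w}\le\Sigma_{m_n-1}-wA/4<s.$$
Thus $|\tilde m-m_n|\le w$, and
\begin{equation}\label{eq:clock}
\tilde m/m_n=1+O(D^{-2}).
\end{equation}

\textbf{Step 3: resampling.} Take an independent copy $(\chi_j',\calC_j'^{\,1})_j$ of $(\chi_j,\calC_j^1)_j$. Let $\calC_j'=\calC_j^0$ if $\chi_j'=0$, and $\calC_j'=\calC_j'^{\,1}$ otherwise. The $\calC_j'$ are i.i.d.\ with the law of a cycle, and they are independent of $\tilde k$. Their concatenation is a copy of the embedded chain started from $v$. We mark the objects attached to this chain with a prime, and construct its field $W'$ using an independent uniform variable. Then $W'$ is independent of $\tilde k$. Therefore
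$$B=W'(\tilde k,\cdot)/\sqrt{\tilde k}$$
is a white noise independent of $(\calC_0,\tilde k)$, and $B(e_{x,h})=G'(\tilde k,h,x)$.

Each of the following events fails with probability $O(1/D)$.
\begin{itemize}
\item At most $D^{10}$ indices $j\le\bar m$ satisfy $\chi_j+\chi_j'>0$. Indeed, their expected number is $O(D^9)$.
\item We have $V_j\vee V_j'\le D$ for $1\le j\le\bar m$. This follows from \eqref{eq:geom}, since $\bar m$ is bounded by a fixed power of $D$.
\item The thresholds of Lemmas~\ref{lem:cycles} and \ref{lem:local} for the primed chain are at most $U^{1/4}$.
\end{itemize}
Assume these events, together with \eqref{eq:range}, \eqref{eq:clock} and $V_0\le D$. Let $n'=\rho'_{m_n}$ and $k'=k'_{n'}$. The two chains, stopped at $n$ and at $n'$, differ only in the initial segment, the last incomplete cycle and the resampled cycles. Hence
\begin{equation}\label{eq:compare}
\|N_n-N'_{n'}\|_{\rm TV}+\sup_J|L_n-L'_{n'}|+|k_n-k'|=O(D^{11}).
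\end{equation}
Lemma~\ref{lem:cycles} applies to the primed chain at time $n'$, because $m'_{n'}=m_n\ge\sqrt U$. It gives $k'=\theta m_n+O(r_{m_n})$. Since $D\le U^{1/60}$, we deduce from \eqref{eq:range}, \eqref{eq:clock} and \eqref{eq:compare} that
$$k'/\tilde k=1+O(D^{-2}),\qquad k_n/\tilde k=1+O(D^{-2}),\qquad cU/D\le\tilde k\le CUD.$$

For $h\in H_\eta(\tilde k)$, it follows that $k'h\ge c(U/D)^\eta\ge cD^{29}$ and $h\le CD^{-29}$. We also have $D^{11}\le r_{k'}$. By \eqref{eq:compare} and Lemmas~\ref{lem:cycles} and \ref{lem:local} for the primed chain, the \emph{original} pair $(N_n,L_n)$ satisfies the hypotheses of Lemma~\ref{lem:student} with $k'$, $W'$ and $\mathcal E=D^{11}$. Therefore
$$\sup_{x\in I}|\calT_n(x,h)-G'(k',h,x)|=O(D^{-3}).$$
By \eqref{eq:W}, we also have $G'(k',h,x)-G'(\tilde k,h,x)=O(D^{-1}\sqrt{\log U})$. The total error is thus $O(D^{-1/2})=O(\tilde k^{-\eta/120})$, uniformly in $x$ and $h$. Moreover $\tilde k\ge c\sqrt U$, as announced.

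\textbf{Step 4: integration over $\calC_0$.} By Jensen's inequality and Step 1,
$$\E\big[(1+m_n)^{-1}\,\big|\,\calC_0\big]\ge(3U)^{-1}.$$
This also holds when $\rho_1>n$. Hence $\E[1/U]\le3\varepsilon_n$. By \eqref{eq:geom} and the Cauchy--Schwarz and Jensen inequalities, the total failure probability is at most
$$C\,\E\Big[\frac1D\Big]+\P(V_0>D)\le C\,\E\Big[\frac{1+V_0}D\Big]\le C\big(\E D^{-2}\big)^{1/2}\le C\varepsilon_n^{\eta/30}.$$
Finally, $\P(U<\varepsilon_n^{-1/2})\le3\varepsilon_n^{1/2}$, which gives the lower bound on $\tilde k$. \qed

\subsection{Limit laws: proof of Theorem~\ref{th:law} and Corollary~\ref{cor:band}}

Write $X(x,h)=B(e_{x,h})$ and $X^0(x,h)=B(e^0_{x,h})$. The kernel is Lipschitz, and $\omega\sqrt f\asymp1$. So for $1/2\le h'/h\le2$,
\begin{equation}\label{eq:lip}
\|e_{x,h}-e_{x',h'}\|_2+\|e^0_{x,h}-e^0_{x',h'}\|_2\le C\,\frac{|x-x'|+|h-h'|}h.
\end{equation}
By (F3) and (F4), $\Psi_h$ is Lipschitz with constant $C\sqrt{\log(1/h)}$.

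\begin{lemma}\label{lem:stationary}
Under Assumption~\ref{ass:holder}, for each $h\le h_0$ and except with probability $Ch^c$,
$$\Big|\sup_{x\in I}|X(x,h)|-\sup_{x\in I}|X^0(x,h)|\Big|\le Ch^c.$$
\end{lemma}

\begin{proof}
We may assume that $h$ is small. Cut $I$ into $\lceil|I|/h\rceil$ equal cells. Call a cell \emph{bad} if the variation of $\ell$ on its $h$-neighborhood exceeds $\sqrt h$. These neighborhoods have bounded overlap, so Lemma~\ref{lem:cycles} shows that there are $O(h^{-1/2})$ bad cells.

The function $\omega\sqrt f$ equals $\sqrt{a\ell}$ or $\sqrt{a/\ell}$. If $x$ lies in a good cell, its oscillation on $[x-h,x+h]$ is $O(h^c)$, and so $\|e_{x,h}-e^0_{x,h}\|_2=O(h^c)$. By \eqref{eq:lip} and (F3), except with probability $h$, the difference $X-X^0$ is $O(h^c\sqrt{\log(1/h)})$ uniformly over the good cells.

Let $z_0=\sqrt{(3/2)\log(1/h)}$. On a single cell, rescaled to unit length, (F3) shows that $\sup|X|$ exceeds $z_0$ with probability at most $e^{-(z_0-C)^2/2}\le Ch^{7/10}$. The same holds for $X^0$. Except with probability $Ch^{1/5}$, both processes are therefore bounded by $z_0$ in absolute value on all the bad cells.

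On the other hand, the argument for \eqref{eq:lower}, with $\epsilon=1-\sqrt3/2$, shows that both suprema over $I$ exceed $z_0$, except with probability $2\exp(-h^{-\epsilon})$. Both are then attained on good cells. The lemma follows after decreasing $c$.
\end{proof}

We now prove Theorem~\ref{th:law}. Parts (a) and (b) are trivial unless $\varepsilon_n$ is small, which we assume. Apply Theorem~\ref{th:fixed} with $\eta/2$ in place of $\eta$. Let $\tilde h=\beta_n\tilde k^{-\gamma}$ if this number lies in $H_{\eta/2}(\tilde k)\cap(0,h_0]$, and $\tilde h=h_0$ otherwise. On the event of that theorem, and if $h_n\in H_\eta(k_n)$, both $h_n$ and $\tilde h$ lie in $H_{\eta/2}(\tilde k)$, and $|h_n/\tilde h-1|\le C\tilde k^{-c}$.

Condition on a value of $\tilde k\ge c\,\varepsilon_n^{-1/4}$ for which $\tilde h\in H_{\eta/2}(\tilde k)$. Then $\tilde h$ is deterministic and $B$ is still a white noise. By \eqref{eq:lip} and (F3), except with conditional probability $1/\tilde k$,
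\begin{equation}\label{eq:bandwidth}
\sup_{|h/\tilde h-1|\le C\tilde k^{-c}}\ \sup_{x\in I}|X(x,h)-X(x,\tilde h)|\le C\tilde k^{-c}\sqrt{\log\tilde k}.
\end{equation}
The same bound holds for $X^0$. From here on, logarithmic factors are absorbed by decreasing $c$.

\textbf{Part (a).} Except with probability $\delta_n$, we have $|\calT_n(x,h_n)-X(x,\tilde h)|\le C\varepsilon_n^c$. The variable $X(x,\tilde h)$ is standard normal, because $\tilde h$ is independent of $B$. This proves (a).

\textbf{Part (b).} Let $S^0=\sup_{x\in I}|X^0(x,\tilde h)|$. By Theorem~\ref{th:fixed}, \eqref{eq:bandwidth} and Lemma~\ref{lem:stationary}, we have $|S_n-S^0|\le C\tilde k^{-c}$ except with probability $\delta_n$. Next, \eqref{eq:bandwidth} for $X^0$ and the Lipschitz property of $\Psi_{\tilde h}$ give $\sup_z|\Psi_h(z)-\Psi_{\tilde h}(z)|\le C\tilde k^{-c}$ for every $h$ in the range of \eqref{eq:bandwidth}. Hence, except with probability $\delta_n$,
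\begin{equation}\label{eq:pivot}
|\Psi_{h_n}(S_n)-\Psi_{\tilde h}(S^0)|\le C\tilde k^{-c}\le C\varepsilon_n^{c/4}.
\end{equation}
Given $\tilde k$, the variable $\Psi_{\tilde h}(S^0)$ is uniform on $[0,1]$. This proves (b).

\textbf{Part (c).} After the change of variable $s=x/h$, the process $X^0(\cdot,h)$ is stationary on an interval of length $|I|/h$. Its covariance has compact support and equals
$$1-\frac{\|K-K(\cdot+s)\|_2^2}{2\tau^2}=1-\frac{\|K'\|_2^2}{2\tau^2}\,s^2+o(s^2).$$
Let $z_n=A_n+A_n^{-1}\big(z+\log(\|K'\|_2/(2\pi\tau))\big)$. Since $h_n\to0$ in probability, (F5) gives $\Psi_{h_n}(z_n)\to\exp(-2e^{-z})$ in probability. The event $\{S_n\le z_n\}$ contains $\{\Psi_{h_n}(S_n)<\Psi_{h_n}(z_n)\}$ and is contained in $\{\Psi_{h_n}(S_n)\le\Psi_{h_n}(z_n)\}$. So (c) follows from (b). \qed

\textbf{Proof of Corollary~\ref{cor:band}.} Choose $\eta$ with $\eta<\gamma<1-\eta$, so that $h_n\in H_\eta(k_n)$ whenever $k_n\ge1$. By Theorem~\ref{th:fixed}, $k_n\ge c\,\varepsilon_n^{-1/4}$ except with probability $C\varepsilon_n^c$. Hence $\delta_n\le C\varepsilon_n^c$. Except with a probability of the same order, $k_n$ also exceeds the threshold of Theorem~\ref{th:strong}, so that $\widehat s_n(x,h_n)\ge c\Delta(x)/\sqrt{k_nh_n}$ on $I$.

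Taylor's formula, applied to $a$ for $\heartsuit$ and to $f$ for $\diamondsuit$, gives $|\lambda_h(x)-\lambda(x)|\le C\Delta(x)h^\nu$. Replacing $\lambda_{h_n}$ by $\lambda$ therefore changes $S_n$ by at most
$$C\sqrt{k_nh_n}\,h_n^\nu=Ck_n^{-((2\nu+1)\gamma-1)/2}\le Ck_n^{-c}.$$
The function $\Psi_{h_n}$ is Lipschitz with constant $C\sqrt{\log k_n}$. So \eqref{eq:pivot}, and with it part (b), remains true for the modified supremum. This is the stated coverage bound. \qed

\end{document}
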